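# Turnstile Algorithms for Unrestricted Streams Might as Well Be $\{-1,0,1\}$ Linear Sketches: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nguyễn and Woodruff proved that a one-pass randomized turnstile algorithm for an arbitrary problem on $x\in\{-m,\dots,m\}^n$, $m\ge 2n$, can be replaced by a non-uniform linear sketch over the integers, at the cost of an $O(\log m)$ factor in space. The sketching matrix is chosen uniformly from $O(n\log m)$ matrices with polynomially bounded entries. In their model the algorithm draws a finite random seed in advance, and must be correct regardless of the length of the stream and the size of its intermediate values.

We give a short, self-contained proof of this theorem in the same model. It consists of two extremal choices and a sampling step, and uses no random walks, minimax theorem, lattice bases, Smith normal form or random primes. It also gives a stronger conclusion: an $S$-bit algorithm yields matrices with at most $S$ rows and entries in $\{-1,0,1\}$, and the error probability grows by only an arbitrarily small additive constant.

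# 1 Introduction

A turnstile stream describes a vector $x\in\mathbb Z^n$ by a sequence of increments and decrements to its coordinates, starting from $\vec 0$. The final vector is promised to lie in $\{-m,\dots,m\}^n$. An algorithm reads the stream once and then answers a question about $x$, usually approximately and with some probability of error. The standard way to do this is to pick a random integer matrix $\Phi$ and store only the *linear sketch* $\Phi x$.

Building on Ganguly's work on deterministic algorithms [2], Li, Nguyễn and Woodruff [9] showed that linear sketches are optimal up to a logarithmic factor, among algorithms that draw their seed in advance and handle all such streams. Their proof first makes the algorithm path reversible and then path independent, using a random walk each time. It then presents the state space as a quotient of $\mathbb Z^n$, extracts an integer matrix from a Smith normal form, and shrinks the entries using random primes.

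Later work has extended the theorem or reproved it in other settings. Ai, Hu, Li and Woodruff [1] extend the reduction, in particular to strict turnstile streams. Kallaugher and Price [6] give an explicit reduction for deterministic algorithms, with a sketch taking values in a module. They also show that the equivalence can fail when the stream length or the intermediate values are sharply restricted. Khanna, Padaki, Singal and Waingarten [7] start from the path independent automaton of [9]. For scale-invariant decision problems under a given input distribution, they turn an $S$-bit algorithm into a sketch with at most $S$ rows and entries $O(n^{n/2})$. Hosseini, Lovett and Yaroslavtsev [4] need only polynomially long streams when the updates are modular. Jiang, Liu and Yu [5] give reductions for polynomially long integer streams, including bounded-entry sketches for smooth approximation problems (we rely on the accounts of their work in [11, 13]).

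**Our Contributions:** We prove the theorem of [9] from first principles, for randomized algorithms, arbitrary relations and worst-case inputs. Suppose an $S$-bit algorithm in their model errs with probability at most $\delta$. Theorem 5 gives a list of $O(\varepsilon^{-2}n\log m)$ matrices, each with at most $S$ rows and entries in $\{-1,0,1\}$, such that sketching with a uniformly random one errs with probability at most $\delta+\varepsilon$. For constant $\varepsilon$ and $m\ge 2n$, the sketch and its seed occupy $O(S\log m)$ bits.

By comparison, Theorem 14 of [9] has entries of size $O((n^2+n\log m)^3)$ and reduces the input range from $m$ to $m/(2n)$. The factor $\log m$ cannot be avoided over the integers, as the example $x_1 \bmod 2$ in [9] shows.

*Communication Complexity:* The application to lower bounds in [9] is unchanged. Players holding vectors $x^{(1)},\dots,x^{(k)}$ choose $\Phi$ with public coins and send $\Phi x^{(i)}$ to a referee, who adds the messages and decodes. So simultaneous communication lower bounds give space lower bounds for algorithms in this model.

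*Non-uniformity.* As in [9], the space of a sketch is the logarithm of the number of its possible values, plus the length of its seed. The space needed to describe the matrices or to evaluate the output function is not counted.

**Our Techniques:** We find a matrix $\Phi$ with few nonzero rows such that the algorithm, on suitably padded streams, cannot tell $x$ from the sparse vector $\Phi x$. To decode, we simply run the algorithm on $\Phi x$. No intermediate automaton is built.

The first extremal choice is a stream $u$ with net effect $\vec 0$ that *collapses the state set as much as possible*, for all seeds together. Any further stream with net effect $\vec 0$, followed by $u$, can only permute the surviving states. These permutations form a finite group. Its inverses let us undo any stream, and a uniformly random element mixes each orbit exactly. Since the padding does not depend on the seed, the guarantee of the algorithm applies to it directly. This replaces Theorems 4 and 5 and Lemmas 6–8 of [9], together with the minimax arguments.

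The second extremal choice is a *maximal set of coordinates whose subset sums are distinct* modulo the vectors that the algorithm forgets. Such a set has at most $S$ elements. By maximality, every unit vector is congruent to a signed sum of the chosen unit vectors, and these signed sums are the columns of $\Phi$. This replaces Lemmas 10–13 of [9] and the module theory behind them.

Several ingredients are borrowed. Padding with random streams of net effect $\vec 0$ is from [9], as is bounding a dimension by counting subset sums. The subgroup of forgotten vectors is a version of Ganguly's kernel [2]. Loops of the automaton and sparse representatives are used in [6]. That maps of minimum rank give rise to a group is classical semigroup theory [12]. The spanning property of maximal sets with distinct subset sums, called *dissociated* sets, is standard in additive combinatorics; see [8]. The sampling step is Newman's [10], used as in [9]. Our contribution is to show that the two classical extremal arguments carry the whole reduction.

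# 2 Preliminaries

**Notation.** Fix integers $n,m\ge1$ and write $\mathbb Z^n_{|m|}=\{-m,\dots,m\}^n$. The unit vectors are $e_1,\dots,e_n$, and $\log$ has base 2.

**Streams.** A *stream* is a finite, possibly empty, word over $\{\pm e_1,\dots,\pm e_n\}$. Its *frequency* $\operatorname{freq}\sigma$ is the sum of its letters, and a *zero stream* is a stream of frequency $\vec 0$. Concatenation is written $\sigma\tau$. For every $x\in\mathbb Z^n$ we fix a stream $\kappa(x)$ of frequency $x$. Considering only unit updates loses nothing: an algorithm for arbitrary integer updates handles unit updates, and a linear sketch handles arbitrary ones.

**Deterministic Stream Automata.** A deterministic automaton $\mathcal A$ has a possibly infinite set of states, an initial state $o$, a transition for each state and letter, and an output function $\phi$ on states. This includes the Turing machines of [2, 9], with configurations as states. We write $q\sigma$ for the state reached from $q$ on reading $\sigma$, and $X\sigma=\{q\sigma:q\in X\}$ for a set of states $X$. Let
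$$C(\mathcal A,m)=\{o\sigma:\operatorname{freq}\sigma\in\mathbb Z^n_{|m|}\}.$$
A *problem* $P$ is a relation specifying which answers are correct for each $x\in\mathbb Z^n_{|m|}$. This covers approximation, search and promise problems.

**Hoeffding's Inequality [3].** If $N$ independent $\{0,1\}$-valued random variables each have mean at most $\delta$, then their average exceeds $\delta+\varepsilon$ with probability at most $e^{-2\varepsilon^2N}$. This is the only result we quote.

# 3 Randomized Stream Automata

We use the model and space measure of [9].

**Definition 1.** *A randomized automaton $\mathcal A$ draws a random bit string $R$, its seed, and then runs a deterministic automaton $\mathcal A_R$ with initial state $o_R$. It solves $P$ with error $\delta$ if, for each fixed stream $\sigma$ with $\operatorname{freq}\sigma\in\mathbb Z^n_{|m|}$, its output is correct for $\operatorname{freq}\sigma$ with probability at least $1-\delta$ over $R$. Its space is*
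$$S(\mathcal A,m)=\max_R\,\{|R|+\log|C(\mathcal A_R,m)|\}.$$

Fix such an automaton with finite space. We regard the states for different seeds as distinct, so a single symbol $\phi$ serves for all the output functions. The set
$$Q=\bigcup_R C(\mathcal A_R,m)$$
is finite and contains every $o_R$, and each zero stream maps $Q$ into itself. **Choose a zero stream $u$ that minimizes $|Qu|$**, and put $Y=Qu$.

**Lemma 1.** *For each zero stream $z$, the map $g_z:q\mapsto qzu$ is a permutation of $Y$. These permutations form a group $G$.*

*Proof.* We have $Yzu\subseteq Qu=Y$. Also $Yzu=Q(uzu)$ has at least $|Y|$ elements, because $uzu$ is a zero stream. Hence $g_z$ permutes $Y$. Applying $g_z$ and then $g_{z'}$ gives $g_{zuz'}$. A nonempty set of permutations of a finite set that is closed under composition is a group. □

**Lemma 2.** *For every stream $\sigma$ there is a stream $\sigma^*$ of frequency $-\operatorname{freq}\sigma$ such that $q\sigma\sigma^*=q$ for all $q\in Y$.*

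*Proof.* Let $\tau=\kappa(-\operatorname{freq}\sigma)$, so that $\sigma\tau$ is a zero stream. Let $g_z$ be the inverse of $g_{\sigma\tau}$ in $G$, and take $\sigma^*=\tau uzu$. □

For each seed $R$, define
$$p_R=o_Ru\in Y,\qquad M_R=\{\operatorname{freq}\lambda: p_R\lambda=p_R\}.$$
We call a stream $\lambda$ with $p_R\lambda=p_R$ a *loop*.

**Lemma 3.** *For every seed $R$, with $p=p_R$ and $M=M_R$, the following hold.*

1. *$M$ is a subgroup of $\mathbb Z^n$.*
2. *If $p\sigma=p\tau$, then $\operatorname{freq}\sigma-\operatorname{freq}\tau\in M$.*
3. *If $x\in\mathbb Z^n_{|m|}$, $y\in\mathbb Z^n$ and $x-y\in M$, then $p\kappa(x)u$ and $p\kappa(y)u$ belong to $Y$ and lie in the same orbit of $G$.*

*Proof.* (1) The empty stream is a loop, and so is a concatenation of loops. If $\lambda$ is a loop, then so is $\lambda^*$, since $p\lambda^*=p\lambda\lambda^*=p$.

(2) The stream $\sigma\tau^*$ is a loop, since $p\sigma\tau^*=p\tau\tau^*=p$.

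(3) The stream $u\kappa(x)$ has frequency $x$, so $p\kappa(x)\in Q$ and $q:=p\kappa(x)u\in Y$. Take a loop $\lambda$ of frequency $x-y$, and let
$$z=(\kappa(x)u)^*\,\lambda\,\kappa(y).$$
Its frequency is $-x+(x-y)+y=\vec 0$. Starting from $q$, the first factor of $z$ returns to $p$, and the second leads from $p$ to $p$. Therefore $g_z(q)=qzu=p\kappa(y)u$. □

# 4 Reduction to Linear Sketches

**Lemma 4.** *Let $M$ be a subgroup of $\mathbb Z^n$ such that $\{0,1\}^n$ meets at most $K$ cosets of $M$. There is a matrix $\Phi\in\{-1,0,1\}^{n\times n}$ with at most $\log K$ nonzero rows such that $x-\Phi x\in M$ for all $x\in\mathbb Z^n$.*

*Proof.* Call $I\subseteq\{1,\dots,n\}$ *dissociated* if the $2^{|I|}$ zero-one vectors supported in $I$ lie in distinct cosets of $M$. The empty set is dissociated. **Choose a maximal dissociated set $I$.** Then $2^{|I|}\le K$.

For each $j$ we find $a_j\in\{-1,0,1\}^n$, supported in $I$, with $e_j-a_j\in M$. If $j\in I$, take $a_j=e_j$. Otherwise, maximality gives distinct zero-one vectors $v,w$ supported in $I\cup\{j\}$ with $v-w\in M$. They differ in coordinate $j$, since otherwise setting that coordinate to zero in both would show that $I$ is not dissociated. Say $v_j=1$ and $w_j=0$, and take $a_j=e_j-(v-w)$.

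Let $\Phi$ have columns $a_1,\dots,a_n$. Its rows outside $I$ vanish, and $x-\Phi x=\sum_jx_j(e_j-a_j)\in M$. □

We can now prove the main theorem.

**Theorem 5.** *Let $\mathcal A$ solve $P$ with error $\delta$ and finite space $S=S(\mathcal A,m)$, in the sense of Definition 1. Let $0<\varepsilon\le1$, let $N$ be the least power of two with $N\ge\varepsilon^{-2}n\ln(2m+1)$, and let*
$$r=\Big\lfloor\max_R\log|C(\mathcal A_R,1)|\Big\rfloor\le S.$$
*There are matrices $\Phi_1,\dots,\Phi_N\in\{-1,0,1\}^{r\times n}$ and functions $D_1,\dots,D_N$ on $\mathbb Z^r$ such that the following hold.*

1. *For every $x\in\mathbb Z^n_{|m|}$, if $t$ is uniform in $\{1,\dots,N\}$, then $D_t(\Phi_tx)$ is correct for $x$ with probability at least $1-\delta-\varepsilon$.*
2. *The logarithm of the number of values of $\Phi_tx$ over $x\in\mathbb Z^n_{|m|}$, plus the number of bits of $t$, is at most $r\log(2mn+1)+\log N$. For constant $\varepsilon$, $m\ge2n$ and $S\ge1$, this is $O(S\log m)$.*

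(If $S<1$, there is only one seed and one final state, so a constant answer solves $P$.)

*Proof.* **The matrices.** Fix a seed $R$. For $v\in\{0,1\}^n$, the state $p_R\kappa(v)=o_Ru\kappa(v)$ lies in $C(\mathcal A_R,1)$. By Lemma 3(2), vectors in different cosets of $M_R$ give different states. So Lemma 4 applies with $K=|C(\mathcal A_R,1)|$. It gives a matrix $\Phi^R\in\{-1,0,1\}^{n\times n}$ with at most $r$ nonzero rows and $x-\Phi^Rx\in M_R$ for all $x$.

**The sketch.** For each element of $G$, fix one zero stream $z$ that represents it as $g_z$. Let $Z$ be the set of these streams, and define
$$\sigma_z(y)=u\,\kappa(y)\,u\,z\,u\qquad(z\in Z,\ y\in\mathbb Z^n).$$
The sketch draws $R$ as $\mathcal A$ does, and independently draws $z$ uniformly from $Z$. It maintains $y=\Phi^Rx$ and outputs $\phi(o_R\,\sigma_z(y))$.

**Correctness.** Fix $x\in\mathbb Z^n_{|m|}$ and condition on $R$. Put $q=p_R\kappa(x)u$. By Lemma 3(3), $q\in Y$ and $p_R\kappa(y)u=h(q)$ for some $h\in G$ that does not depend on $z$. Thus
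$$o_R\,\sigma_z(x)=g_z(q),\qquad o_R\,\sigma_z(y)=(g_z\circ h)(q).$$
Both $g_z$ and $g_z\circ h$ are uniform on $G$, so these two states have the same distribution. Averaging over $R$, the sketch errs on $x$ with exactly the probability that $\mathcal A$ errs on the random stream $\sigma_z(x)$. For each $z$, this stream has frequency $x$ and does not depend on $R$. The error probability is therefore at most $\delta$.

**Reducing the randomness.** Draw $N$ independent copies $(R_t,z_t)$ of $(R,z)$. For fixed $x$, Hoeffding's inequality shows that more than $(\delta+\varepsilon)N$ of them err on $x$ with probability at most
$$e^{-2\varepsilon^2N}\le(2m+1)^{-2n}.$$
There are only $(2m+1)^n$ inputs, so some choice of the $N$ pairs works for all of them. Fix such a choice. Let $\Phi_t$ consist of the nonzero rows of $\Phi^{R_t}$, padded with zero rows to height $r$. Let $D_t$ recover $y=\Phi^{R_t}x$ from $\Phi_tx$ and output $\phi(o_{R_t}\sigma_{z_t}(y))$. This proves conclusion 1.

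**Space.** Each coordinate of $\Phi_tx$ is an integer of absolute value at most $mn$, and $t$ takes $\log N$ bits. For constant $\varepsilon$ and $m\ge2n$, both $\log(2mn+1)$ and $\log N$ are $O(\log m)$. This proves conclusion 2. □

**Remark.** The theorem of [9] is also quoted in a form that allows modular arithmetic and loses no logarithmic factor [1, 6]. The same proof gives this form, without Lemma 4. Maintain the coset $x+M_R\in\mathbb Z^n/M_R$, and decode from a fixed representative $y$ of that coset. The correctness and sampling arguments used only that $x-y\in M_R$. By Lemma 3(2), the coset takes at most $|C(\mathcal A_R,m)|$ values as $x$ ranges over $\mathbb Z^n_{|m|}$. So this sketch has error at most $\delta+\varepsilon$ and space at most $S+\log N$.
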